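# Hybrid Probabilistic Inference with Unate Constraints: Tractability Boundaries and Exact Loopy Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact weighted model integration (WMI) is #P-hard on chains and on balanced trees of triangles, and takes quasi-polynomial time on balanced trees. We ask where the boundary lies for *unate* formulas, in which every clause has one variable, or has two and is monotone in both. At bounded treewidth we determine it with no complexity assumption: marginal densities are computable in polynomial time if and only if the primal graphs have polynomially many paths, all of logarithmic length. We then give an exact message passing scheme whose messages stay univariate at any treewidth. It runs in time $2^{O(h)}\mathrm{poly}(L)$, where $L$ is the input length and $h$ is a block version of the diameter. In particular, the volume of an $n$-dimensional polytope with two variables per inequality is computable in time $2^{O(n)}\mathrm{poly}(L)$ rather than $L^{O(n)}$. Under the Exponential Time Hypothesis this is optimal, and it fails with three variables per inequality.

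## 1 Introduction

Many constraints in hybrid probabilistic models relate two quantities and push in one direction. One task ends before another begins. A price is at most ten times an area. A Boolean mode forces a speed above a threshold. Weighted model integration [1] expresses such constraints in SMT($\mathcal{LRA}$) and turns inference into integration over the models of a formula.

Zeng, Yan, Morettin, Vergari and Van den Broeck [2] studied how the primal graph governs the cost of this integration. They proved #P-hardness on chains and on balanced trees of triangles. For trees they designed MP-MI, which finds all marginals by passing univariate piecewise polynomials, in quasi-polynomial time when the diameter is logarithmic. They proposed balanced trees as the boundary of tractability.

The constraints in their two reductions are unlike those above. The first reduction chooses between two parallel strips on every edge. The second adds two variables to obtain a third. *Where is the boundary, and how far can univariate messages go, when every clause is monotone and has at most two variables?*

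We give two answers. First, at bounded treewidth, the cost of the marginals is polynomially related to a weighted count of the paths in the primal graph. On trees this makes logarithmic diameter the exact threshold for polynomial time. Second, univariate messages suffice on every primal graph, provided they are attached to moving clusters of variables. Only $2^{O(n)}$ messages are needed, and their size is linear in the number of pieces of the input constraints and weights.

Section 2 fixes definitions, Section 3 gives the lower bounds, and Section 4 gives the algorithms. Related work follows. Complete proofs are in the Appendix.

## 2 Background

**WMI and beliefs.** Let $\Delta$ be a CNF over real variables $X_1,\dots,X_n$ whose literals are rational linear inequalities. Boolean variables are encoded by signs of real ones [3]. Each variable has an explicitly listed rational piecewise polynomial weight $w_i$ that vanishes outside $[-R,R]$. Then
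$$\mathsf{WMI}(\Delta,w)=\int [\![\boldsymbol x\models\Delta]\!]\prod_i w_i(x_i)\,d\boldsymbol x .$$
Model integration (MI) is the case of indicator weights. We absorb univariate clauses into the weights and treat all inequalities as weak.

The *belief* $\mathsf b_i(t)$ is the same integral over the other variables, with $x_i=t$ and the factor $w_i$ omitted. Computing it means listing its polynomial pieces on $[-R,R]$. One more integration then gives the WMI, a moment, or a univariate query. We write $L$ for the input length and $\delta=\sum_i(1+\deg w_i)\le L$. Running times count bit operations.

**Unate formulas.** Write all literals with $\le$. A clause is *unate* if no variable has both a positive and a negative coefficient in it. A formula is *unate* if each clause is univariate, or is unate with two variables. Examples of allowed clauses are $2X_1-3X_2\le1$ and $(X_1\le0)\vee(X_1+X_2\le 2)$, as well as Boolean 2-clauses. The running example of [2] is unate.

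**Normal form.** Give each variable two *nodes* $+i$ and $-i$, with values $y_{\pm i}=\pm x_i$. A bivariate unate clause is a disjunction of literals $ay_u+by_v\le c$, with $a,b\ge0$, on one pair of nodes. We assume $a,b>0$; Appendix A.9 removes this assumption.

Together, the clauses on a pair $u,v$ say that $y_v\le\psi_{uv}(y_u)$. Here $\psi_{uv}$ is a minimum of maxima of decreasing affine maps, hence a decreasing piecewise linear bijection of $\mathbb R$. We call this constraint the *link* $uv$. It is *tight* when equality holds.

We add the links $y_{+i}+y_{-i}\le0$ and the *bounds* $y_v\le R$. Let $M=\mathrm{poly}(L)$ be the total number of linear pieces of all links. A point on a set of nodes is *feasible* if it satisfies all links and bounds within that set. If $uv$ is tight at $y$ and holds at $y'$, monotonicity gives
$$\operatorname{sgn}(y'_u-y_u)+\operatorname{sgn}(y'_v-y_v)\le0.\tag{1}$$

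**Graph parameters.** The primal graph $\mathcal G$ joins variables that share a clause. Put
$$\Pi(\mathcal G)=\sum_P2^{|P|},$$
where $P$ runs over the simple paths of $\mathcal G$ and $|P|\ge0$ counts edges.

The *blocks* of $\mathcal G$ are its bridges and its maximal 2-connected subgraphs. The *block diameter* $h$ is the largest sum of $|C|-1$ over the blocks $C$ on a path of the block-cut tree. Always $h<n$. On a tree, $h$ is the diameter. If all blocks are cliques, $h$ is the length of a longest path.

## 3 On the hardness of unate MI

Both results of this section hold without any disjunction. The first needs no complexity assumption.

**Theorem 1.** *Let $\mathcal G$ have $n$ vertices, treewidth $k$, and a longest path of length $p$. Some conjunction of inequalities in at most two variables, of length $\mathrm{poly}(n)$ and with primal graph $\mathcal G$, has a belief with at least*
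$$\max\Big\{2^p,\ \big(\Pi(\mathcal G)/(2^kn^2)\big)^{1/(k+2)}\Big\}$$
*pieces.*

*Sketch of proof.* A long path encodes subset sums. Many short paths give many induced paths in a random subgraph, and each of these creates its own breakpoint. ∎

The second concerns the single number MI, and assumes the Exponential Time Hypothesis (ETH).

**Theorem 2.** *Under ETH there is $c>0$ such that the following hold for conjunctions of inequalities in $n$ variables.*

*(a) MI cannot be computed in time $2^{cn}\mathrm{poly}(L)$, even on paths. If $f(n)/\log n\to\infty$, it cannot be computed in polynomial time on trees of diameter at most $f(n)$.*

*(b) With three variables per inequality, MI cannot be computed in time $O(L^{cn})$ for any fixed even $n$, even at treewidth two.*

*Sketch of proof.* A jump in a high derivative of the volume detects solutions of Subset Sum. With three variables, one triangle encodes a whole list of numbers. ∎

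## 4 Unate inference via message passing

**Bounded treewidth.** A message can change its polynomial only where a path of links becomes tight. Monotone maps compose with an additive number of pieces, so a path contributes few such places.

**Theorem 3.** *If a unate formula has a primal graph $\mathcal G$ of treewidth $k\ge1$, all its beliefs can be computed in time $(L\cdot\Pi(\mathcal G))^{O(k)}$.*

Theorems 1 and 3 together give the boundary.

**Corollary 4.** *On a class of primal graphs of bounded treewidth, the beliefs of unate formulas are computable in polynomial time if and only if $\Pi(\mathcal G)\le n^{O(1)}$. Equivalently, the graphs must have polynomially many paths, all of length $O(\log n)$.*

Thus balanced trees are tractable, and so is the balanced tree of triangles from [2, Theorem 2]. Short paths alone do not suffice: a chain of $\log t$ copies of $K_{2,t}$, glued at their two hubs, has too many paths.

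On a clique, Theorem 3 gives no gain over general methods. We now handle arbitrary treewidth.

**Clusters.** We let a group of nodes, held together by tight links, move with a single parameter. There are $n^{\Omega(n)}$ possible trees of tight links, but we only need to remember some of their degrees.

A *type* $\tau=(A,B,d)$ consists of disjoint nonempty node sets $A,B$ and positive integers $d(a)$, $a\in A$, with sum $|A|+|B|-1$. There are at most $4^s$ types on a given set of $s$ nodes, hence at most $5^{2n}$ in all.

Let $\Gamma_\tau$ be the set of points $y\in\mathbb R^{A\cup B}$ such that:

- all links between $A$ and $B$ hold at $y$; and
- the tight ones contain a spanning tree in which each $a\in A$ has degree $d(a)$.

The link between $+i$ and $-i$ may be slack at such a point. This freedom is what leaves $\Gamma_\tau$ without gaps.

**Proposition 5.** *Let $\Gamma_\tau\neq\emptyset$ and $r\in A$. For each $t\in\mathbb R$, exactly one point $\gamma_\tau(t)\in\Gamma_\tau$ has $y_r=t$. Each coordinate of $\gamma_\tau$ is a piecewise linear bijection of $\mathbb R$, increasing on $A$ and decreasing on $B$.*

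**Proposition 6.** *Each curve $\gamma_\tau$ has at most $2^{O(n)}M$ pieces. All the curves can be computed in time $2^{O(n)}\mathrm{poly}(L)$.*

**Anchors.** A cluster eventually stops moving. An *anchor* is a feasible point $g$ on a node set $D$ for which some $|D|$ tight links and bounds form a graph on $D$ with an odd cycle in every component. Bounds count as loops, and the empty point is an anchor.

**Proposition 7.** *There are at most $2^{6n}$ anchors.*

**Messages.** Let $z$ be a point on a node set closed under negation. Call the variables outside this set *free*, and let $y(\boldsymbol x)$ give their nodes the values $\pm x_j$. Define
$$Z(z)=\int[\![z\cup y(\boldsymbol x)\text{ is feasible}]\!]\prod_{j\text{ free}}w_j(x_j)\,d\boldsymbol x .$$

A *state* consists of an anchor $g$, a type $\tau$ with $\Gamma_\tau\ne\emptyset$, and a root $r\in A$. The node sets of $g$ and $\tau$ must be disjoint and closed under negation. The *message* of the state is the univariate function
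$$\mathsf m_{g,\tau}(t)=Z(g\cup\gamma_\tau(t)).$$

Let $\tau_i=(\{+i\},\{-i\},1)$, whose curve is $(t,-t)$. If $X_i$ is free for $g$, then
$$Z(g)=\int w_i(t)\,\mathsf m_{g,\tau_i}(t)\,dt,\qquad\text{and}\qquad \mathsf b_i=\mathsf m_{\emptyset,\tau_i}\ \text{ on }[-R,R].\tag{2}$$
If no variable is free, $Z(g)=1$.

Fix a state and an order on the links. For each link $e=uv$ from $u\in A\cup B$ to a node $v=\pm j$ of a free variable, define the following.

- Put $\theta_e(t)=\psi_{uv}(\gamma_\tau(t)_u)$ and $w_v(y)=w_j(\pm y)$.
- The point $z_e(t)$ extends $\gamma_\tau(t)$ by $y_v=\theta_e(t)$ and $y_{-v}=-\theta_e(t)$.
- The type $\tau_e$ puts $v$ on the side opposite to $u$, and $-v$ on the side of $u$. Its degrees count the two new tree links $uv$ and $v(-v)$. The root stays $r$.
- Put $\chi_e(t)=1$ if $z_e(t)$ is feasible and no earlier link $u'v$, with $u'$ in the same set $A$ or $B$ as $u$, is tight there. Otherwise put $\chi_e(t)=0$.

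**Proposition 8.** *The set of $t$ for which $g\cup\gamma_\tau(t)$ is feasible is empty or a compact interval $[\alpha,\beta]$, and the message vanishes outside it. In the second case $g\cup\gamma_\tau(\alpha)$ is an anchor, and on $[\alpha,\beta]$,*
$$\mathsf m_{g,\tau}(t)=Z(g\cup\gamma_\tau(\alpha))+\sum_e\int_\alpha^t\theta_e'(s)\,\chi_e(s)\,w_v(\theta_e(s))\,\mathsf m_{g,\tau_e}(s)\,ds .\tag{3}$$
*Terms with $\Gamma_{\tau_e}=\emptyset$ are omitted.*

**Complexity.** Within a block, we evaluate (2) and (3) recursively and store every result. Between blocks, we pass beliefs through the cut vertices, as MP-MI does along a tree.

**Theorem 9.** *All beliefs of a unate formula of block diameter $h$ can be computed in time $2^{O(h)}\mathrm{poly}(L)$. Each has at most $2^{O(n)}(M+M_w)$ pieces, where $M_w$ is the total number of pieces of the weights.*

**Corollary 10.** *(a) Let a polytope in $\mathbb R^n$ be given by $m$ inequalities with at most two variables each. Its volume and coordinate marginals can be computed in time $2^{O(n)}\mathrm{poly}(L)$. Each marginal has at most $2^{O(n)}m$ pieces.*

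*(b) On a class of primal graphs whose blocks are cliques, the beliefs of unate formulas are computable in polynomial time if and only if $h=O(\log n)$.*

For (a), Cramer's rule gives $R$, and $M+M_w=O(m+n)$. Part (b) uses the bound $2^p$ of Theorem 1. It includes graphs of treewidth $\Theta(\log n)$.

## 5 Related Work

The closest work is [2], the search-based solver [3], and their sequels [4, 5]. Their exact algorithms allow arbitrary clauses but require a tree. The bound on message pieces in [4] is $O((4nc)^{2d+2})$, for factors of size $c$ and factor-graph diameter $d$. It is quasi-polynomial on balanced trees. Theorem 3 borrows the recovery of messages by interpolation from [3].

Up to null sets, unate formulas define the median-closed semilinear sets of Bodirsky and Mamino [6], who decide their satisfiability in polynomial time. The use of paths and cycles of two-variable inequalities goes back to Shostak [7].

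Classical exact volume algorithms [8, 9] take time $L^{O(n)}$, and we know of no better earlier bound for two variables per inequality in general. Special methods exist for subfamilies with unit coefficients, such as order polytopes [10] and polytropes [11].

Several ingredients have antecedents.

- Equation (3) is a recursion over facets in the spirit of Lasserre [8].
- Chan [12] integrates products of univariate functions under monotone two-variable conditions, for a constant number of variables.
- Proposition 5 is a nonlinear counterpart of Postnikov's theorem on degree vectors in triangulations of root polytopes [13, Section 12].
- Proposition 6 uses the halving idea of Gusfield's bound for parametric shortest paths [14].
- Theorem 2 combines the knapsack polytope of Dyer and Frieze [15] with the grouping of items used for $k$-SUM lower bounds [16].

## 6 Conclusions

For unate formulas we located the polynomial-time boundary for marginals at bounded treewidth, and on graphs whose blocks are cliques. We also showed that exact univariate message passing does not need a tree.

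The boundary for general graphs remains open. So does the question whether having many short paths makes the single number MI hard. Our weights are products of univariate functions. The constants in the exponents are large, and we have not implemented the algorithms.

## Appendix A: Proofs

We use three standard facts.

**(F1)** Let $Q\subset\mathbb R^a\times\mathbb R^b$ be a polytope and $q$ a polynomial. Call a face *thin* if its projection to $\mathbb R^a$ has dimension less than $a$. On a connected open set avoiding the projections of thin faces, the integral of $q$ over the fibre of $Q$ is a polynomial of degree at most $b+\deg q$. Indeed, the fibres there have one combinatorial type, and their vertices are affine in the base point.

**(F2)** Take an integer polynomial of degree $\mathrm{poly}(L)$ whose coefficients have total absolute value $2^{\mathrm{poly}(L)}$. Its value at $K$ numbers of size $\mathrm{poly}(L)$ has size $K\cdot\mathrm{poly}(L)$. A power of the product of their denominators is a common denominator.

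**(F3)** Put $X_0=0$. The region given by $0\le X_i-X_{i-1}\le s_i$ for $i\le N$ and $X_N\le t$ has volume
$$V(t)=\frac1{N!}\sum_{I\subseteq[N]}(-1)^{|I|}\Big(t-\sum_{i\in I}s_i\Big)_+^N .$$

### A.1 THEOREM 1 (Beliefs can be large)

All variables range over $[-R,R]$. Unused edges carry the redundant inequality $X_u+X_v\le2R$. We may assume $p\ge1$.

*A long path.* Place (F3) on a longest path, with $s_i=2^{i-1}$ and $R=2^{p+1}$, and omit $X_N\le t$. The last variable has belief proportional to $V'$. The subset sums are distinct, so it has at least $2^p$ pieces.

*Many paths.* Let $\mathcal G$ have $K$ paths. We construct a belief with at least $Kn^{-2}2^{-k(p+1)}$ pieces, and may assume $K>n^2$. Some two vertices $r\ne s$ are the ends of at least $K/n^2$ paths.

The vertices of a path span at most $k(p+1)$ edges. Keep each edge of $\mathcal G$ independently with probability $1/2$. A given path survives as an induced path with probability at least $2^{-k(p+1)}$. Hence some subgraph $H$ has a family $\mathcal P$ of at least $Kn^{-2}2^{-k(p+1)}$ induced $r$–$s$ paths.

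Take $R=n+1$. Impose $X_s\le0$, and $X_u+X_v\le c_e$ for each edge $e=uv$ of $H$, with parameters $c_e\in(0,1)$. By (F1), the belief $\mathsf b_r(t,c)$ is a polynomial of degree at most $n$ on each cell of an arrangement of $2^{\mathrm{poly}(n)}$ hyperplanes.

Fix $P\in\mathcal P$. Setting $x_r=t$ and making the edges of $P$ tight determines the variables on $P$. It gives $x_s=\pm(t-t_P(c))$, where $t_P$ is the alternating sum of the $c_e$ along $P$. Different paths give different linear forms $t_P$. Add the hyperplanes $t=t_P(c)$ to the arrangement.

Differentiate $\mathsf b_r$ once in each $c_e$, $e\in P$. The result is the volume of the assignments off $P$ that complete this tight assignment to a model. Close to the hyperplane $t=t_P(c)$, there are two cases.

- If $x_s>0$, this volume is zero.
- If $x_s<0$, it is at least one. The values on $P$ have absolute value below $n$, the path is induced, and any values in $[-R,-n]$ off $P$ will do.

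So cells adjacent across this hyperplane carry different polynomials.

Now choose $c$ so that each point $(t_P(c),c)$ lies on no other hyperplane, and distinct cell polynomials remain distinct as polynomials in $t$. This requires avoiding the zeros of $2^{\mathrm{poly}(n)}$ nonzero polynomials of degree at most $n$. A grid of spacing $2^{-\mathrm{poly}(n)}$ contains such a $c$. The numbers $t_P(c)$ are then distinct breakpoints.

Let $J$ be the larger number of pieces in the two constructions. Then $\Pi\le2^pK\le 2^p\cdot Jn^22^{k(p+1)}\le2^kn^2J^{k+2}$. ∎

### A.2 THEOREM 2 (Lower bounds under ETH)

By sparsification [17] and the textbook reduction, ETH gives $\eta>0$ such that Subset Sum on $N$ positive integers $s_i$ of $O(N)$ bits has no $O(2^{\eta N})$ algorithm. Let $T\ge0$ be the target, and put $c=\eta/4$.

(a) Add one large constant to all items and try each cardinality. We may then assume that all solutions have the same cardinality.

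In (F3), $V$ is a polynomial on each of $[T-1,T]$ and $[T,T+1]$. These two polynomials differ by $\pm(t-T)^N/N!$ times the number of solutions. So $2N+2$ evaluations of MI on a path with $N$ variables decide the instance.

For the second claim, attach redundant leaves to $X_2$ until $n=\lceil2^{\rho N}\rceil$, for a small fixed $\rho>0$. The diameter is at most $f(n)$ for large $N$. A polynomial algorithm would solve Subset Sum in time $2^{O(\rho N)}$.

(b) Let $n=2q$. Split the items into $q$ nearly equal groups, and let $A_i$ be the set of subset sums of group $i$. With $E=1+\sum_js_j$, put
$$\varphi_i(u)=|A_i|\,(u+E)_+-\sum_{a\in A_i}(u-a)_+ .$$
This function is concave and nonnegative on $[-E,\infty)$. With $X_0=0$, the conditions
$$X_i-X_{i-1}\ge-E,\qquad0\le Y_i\le\varphi_i(X_i-X_{i-1}),\qquad X_q\le t$$
therefore define a polytope by ternary inequalities. It has treewidth at most two, and $L=2^{N/q}\mathrm{poly}(N)$.

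Its volume is the integral of $\varphi_1*\dots*\varphi_q$ up to $t$. This is a linear combination of terms $(t-a_1-\dots-a_q)_+^{2q}/(2q)!$ with $a_i\in A_i\cup\{-E\}$. A term that uses $-E$ has a negative knot. Every term with knot $T$ thus has coefficient $(-1)^q$.

As in (a), $4q+2$ evaluations decide the instance. An $O(L^{cn})$ algorithm would take total time $2^{2cN}\mathrm{poly}(N)$, a contradiction. ∎

### A.3 THEOREM 3 (Bounded treewidth)

*The walls.* The *marks* are $R$, the breakpoints of the weights, and the coordinates of the breakpoints of the links, each taken with both signs. There are $\mathrm{poly}(L)$ marks.

A *linked path* is a path of $\mathcal G$ with one link chosen on each edge. An edge carries at most four links, so there are at most $\Pi^2$ linked paths. The points at which all links of a linked path are tight form a curve that is monotone in each coordinate. It crosses each breakpoint of each link once, so it has at most $M$ pieces.

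For each linked path, in each direction, put the following hyperplanes in a list $\mathcal H$:

1. the equation between its two end variables on each piece of the curve;
2. for each mark, the value of the first variable when the last equals that mark;
3. for each further link from the last variable to an earlier one, each isolated value of the first variable at which this link is also tight.

The list has $\mathrm{poly}(L)\Pi^2$ members, each of size $\mathrm{poly}(L)$. Let $\mathcal H_S$ consist of those involving only variables in $S$.

Consider a point $\boldsymbol x$, a set of links tight at $\boldsymbol x$, and the component of a variable $u$ in the graph they form. If some variable of the component is at a mark, then $x_u$ is of kind 2. Otherwise these links are linear near $\boldsymbol x$, and a spanning tree of the component defines a line parametrized by $x_u$. If another of the links cuts this line to a point, it closes a cycle, and $x_u$ is of kind 3. In the remaining case the component can move along the line, and any two of its variables satisfy an equation of kind 1.

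*The messages.* To compute $\mathsf b_r$, choose an elimination order of width $O(k)$ with $X_r$ last. This takes time $2^{O(k)}\mathrm{poly}(n)$: use [18] and add $X_r$ to every bag.

Eliminating a variable $v$ produces a message $f_v(\boldsymbol x_S)$. It is the integral, over a set $U$ of eliminated variables, of their weights and of the clauses meeting $U$. Here $S$ is the neighbourhood of $U$, and $|S|=O(k)$.

We claim that $f_v$ is a polynomial of degree at most $\delta$ on each cell of $\mathcal H_S$ in $[-R,R]^S$. Cut the domain into boxes at all marks. In each box the weights are polynomials, and the links define a polytope $Q$.

Let $\boldsymbol x$ be a relative interior point of a face of $Q$, with $\boldsymbol x_S$ on no member of $\mathcal H_S$. By the case analysis above, the variables of $S$ lie in different components, each of which can move. So the face is not thin. Thin faces therefore project into the union of $\mathcal H_S$, and (F1) proves the claim.

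*The algorithm.* There are $(L\Pi)^{O(k)}$ cells. In each, choose a grid of $(\delta+1)^{|S|}$ points of size $\mathrm{poly}(L)$. At a grid point, the integrand in $x_v$ is a univariate piecewise polynomial that can be read from the earlier messages. Their walls that do not involve $x_v$ belong to $\mathcal H_S$ and are thus avoided. Integrate, and then interpolate. The belief is the product of the messages left at the end.

*Number sizes.* Fix a grid point. By the same case analysis, each coordinate of each vertex of a fibre is of kind 2 or 3, or follows from the grid point by an equation of kind 1. So only $\mathrm{poly}(L)\Pi^2$ coordinate values occur.

Triangulate the fibres into $2^{\mathrm{poly}(L)}$ simplices and integrate. This expresses the value of $f_v$ as in (F2), in terms of these coordinates, the weight coefficients, and $1/(n+\delta)!$. All values, and hence all interpolated coefficients, have size $(L\Pi)^{O(k)}$. ∎

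### A.4 PROPOSITION 5 (Each type is one complete curve)

Write $d(U)=\sum_{a\in A\cap U}d(a)$.

*Monotonicity.* Let $y\ne y'$ lie in $\Gamma_\tau$, with tight trees $T$ and $T'$. Put $\sigma_a=\operatorname{sgn}(y'_a-y_a)$ on $A$ and $\sigma_b=-\operatorname{sgn}(y'_b-y_b)$ on $B$. By (1), $\sigma_a\le\sigma_b$ on the links of $T$, and $\sigma_a\ge\sigma_b$ on those of $T'$.

Let $U$ be the set where $\sigma$ is largest, and suppose its complement $W$ is nonempty. Links of $T$ at $A\cap U$ stay within $U$, so $d(U)\le|U|-1$. Links of $T'$ at $A\cap W$ stay within $W$, so $d(W)\le|W|-1$. This contradicts $d(A)=|A|+|B|-1$. Hence $\sigma$ is a nonzero constant, which gives uniqueness and strict monotonicity.

*A transportation problem.* Give each $a\in A$ the supply $d(a)-1+1/|A|$ and each $b\in B$ the demand $1$. We claim that the unique flow on a bipartite spanning tree is nonnegative exactly when the degrees $d'$ of the tree on $A$ equal $d$.

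Delete a tree edge $ab$, and let $C$ be the component of $a$. Counting edges gives $d'(C)=|C|$. The flow on $ab$ is therefore
$$d(C)-d'(C)+|A\cap C|/|A| .$$
If $d'=d$, this is positive.

Conversely, suppose all flows are nonnegative. The integer $d(C)-d'(C)$ is then nonnegative; when $A\subseteq C$, it is zero. So the flow on $ab$ is at least $1-|A\setminus C|/|A|$. As $ab$ runs over the tree edges at $a$, the sets $A\setminus C$ partition $A\setminus\{a\}$. Summing gives
$$d(a)-1+1/|A|\ge d'(a)-1+1/|A| .$$
Thus $d\ge d'$. The totals agree, so $d=d'$.

*No gaps.* Let $I$ be the set of values of $y_r$ on $\Gamma_\tau$. For a fixed tree, the points at which it is tight form a continuous piecewise linear curve parametrized by $y_r\in\mathbb R$. The other links hold on a closed subset of it. There are finitely many trees, so $I$ is closed.

To see that $I$ is open, take $y\in\Gamma_\tau$, and let $H$ be its graph of tight links between $A$ and $B$. For $ab\in H$, let $-\lambda_{ab}$ be the right slope of $\psi_{ab}$ at $y_a$. Move each $y_a$ up by $\rho e^{p_a}$ and each $y_b$ down by $\rho e^{p_b}$. For small $\rho>0$, slack links stay slack. A link $ab\in H$ holds exactly when $p_b-p_a\ge\log\lambda_{ab}$, and it is tight exactly in the case of equality.

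These are the dual constraints of the transportation problem on $H$ that maximizes the profits $\log\lambda_{ab}$. That problem is feasible, because $H$ contains a tree with degrees $d$. An optimal basis is a spanning tree with nonnegative flow, so its degrees are $d$. Its dual solution $p$ is feasible and tight on this tree. The move therefore stays in $\Gamma_\tau$.

The opposite move is treated in the same way, with left slopes and the dual inequalities reversed. Hence $I=\mathbb R$.

Finally, $\gamma_\tau$ is made of finitely many closed linear pieces that agree where they overlap, so it is continuous. On its two unbounded pieces all slopes are nonzero, so every coordinate is onto. ∎

### A.5 PROPOSITION 6 (The curves have few pieces)

A type on two nodes is a single link, with at most $M$ pieces. A tree with $\ell\ge2$ edges splits into two subtrees that share one node and have at most $2\ell/3$ edges each.

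A point of $\Gamma_\tau$ thus restricts to points of two smaller curves $\Gamma_{\tau'}$ and $\Gamma_{\tau''}$. Their node sets share one node and cover $A\cup B$, and their degrees add up to $d$. There are at most $(\ell+1)^22^{\ell+1}$ such pairs of types. Conversely, a point obtained by gluing two such points lies in $\Gamma_\tau$ if all links between $A$ and $B$ hold.

Glue two such curves along their shared coordinate. Their numbers of pieces add. All coordinates are monotone, so at most $M$ further cuts make every link linear on every piece. The part of a piece where all links between $A$ and $B$ hold is then an interval.

Let $K(\ell)$ bound the number of pieces for trees with at most $\ell$ edges. We obtain
$$K(\ell)\le2^{O(\ell)}\big(K(\lfloor2\ell/3\rfloor)+M\big),$$
and hence $K(\ell)\le2^{O(\ell)}M$.

The same recursion computes the curves and detects the empty ones. Every line and endpoint solves a system of $O(n)$ equations of literals and links, so it has size $\mathrm{poly}(L)$. ∎

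### A.6 PROPOSITION 7 (There are few anchors)

Record the degree $\deg(v)$ of each node in a witnessing graph, counting loops twice. These $2n$ numbers sum to at most $4n$, so there are at most $\binom{6n}{2n}\le2^{6n}$ degree vectors. Their support is $D$.

Suppose anchors $g,g'$ have the same vector, and put $\sigma=\operatorname{sgn}(g'-g)$. By (1), $\sigma_u+\sigma_v\le0$ on each edge of the graph of $g$, and $\sigma_u+\sigma_v\ge0$ on each edge of the graph of $g'$. The same holds for loops. Both sums over edges equal $\sum_v\deg(v)\sigma_v$, so all their terms vanish.

Thus $\sigma$ alternates in sign along the graph of $g$. Every component has an odd cycle, so $\sigma=0$. ∎

### A.7 PROPOSITION 8 (The message recursion)

Write $\gamma=\gamma_\tau$. Links within $g$ hold, and links between $A$ and $B$ hold all along $\gamma$. By Proposition 5, every other constraint on $g\cup\gamma(t)$ is an upper bound on $t$ if it involves $A$, and a lower bound if it involves $B$. Both kinds occur, because every node has a bound. This gives $[\alpha,\beta]$.

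At $\alpha$, some tight constraint is a bound on $B$, a link within $B$, or a link from $B$ to $g$. Add it, and the tight spanning tree of $\gamma(\alpha)$, to the graph of $g$. The new nodes acquire an odd cycle or join a component that has one. So $g\cup\gamma(\alpha)$ is an anchor.

Fix the free variables $\boldsymbol x$. Let $I(\boldsymbol x)$ be the set of $s\in[\alpha,\beta]$ for which $g\cup\gamma(s)\cup y(\boldsymbol x)$ is feasible. A link $e=uv$ to a free node says that $y_v\le\theta_e(s)$. The bijection $\theta_e$ increases if $u\in B$ and decreases if $u\in A$. Hence $I(\boldsymbol x)$ is empty or an interval $[\lambda,\mu]$. For $t\in[\alpha,\beta]$,
$$[\![t\in I]\!]=[\![\alpha\in I]\!]+[\![I\ne\emptyset,\ \alpha<\lambda\le t]\!]-[\![I\ne\emptyset,\ \mu<t]\!].$$
Multiply by the free weights and integrate over $\boldsymbol x$. The left side gives $\mathsf m_{g,\tau}(t)$, and the first term gives $Z(g\cup\gamma(\alpha))$.

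The second event occurs exactly when some link $e=uv$ with $u\in B$ and $v$ free is tight at some $s\in I\cap(\alpha,t]$. That value of $s$ is then $\lambda$. Outside a null set of $\boldsymbol x$, all such links have the same free node $v$. Split the event according to the earliest one.

In the part belonging to $e$, substitute $y_v=\theta_e(s)$. The event becomes: $s\in(\alpha,t]$, $\chi_e(s)=1$, and $g\cup z_e(s)$ is feasible together with the remaining free variables. When $\chi_e(s)=1$, the point $z_e(s)$ is feasible and has a tight tree of type $\tau_e$. By Proposition 5 it equals $\gamma_{\tau_e}(s)$. Integrating out the remaining variables therefore gives $\mathsf m_{g,\tau_e}(s)$, and we obtain the term of $e$ in (3).

The third event is treated in the same way, with $u\in A$. Its minus sign turns the Jacobian $|\theta_e'|$ into $\theta_e'$. ∎

### A.8 THEOREM 9 (Complexity of cluster message passing)

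*One application.* Apply (2) and (3) to any unate formula with $\nu$ variables. By Proposition 7 and the count of types, there are $2^{O(\nu)}$ states. The right side of (3) needs only messages with fewer free variables, so the recursion terminates.

Fix a root. Over all its states and links $e$, collect the points $\alpha,\beta$ and the breakpoints of $\theta_e$, $\chi_e$ and $w_v\circ\theta_e$.

- By Proposition 6, $\theta_e$ has $2^{O(\nu)}M$ pieces.
- The function $\chi_e$ is decided by $O(\nu^2)$ comparisons, which are linear between $2^{O(\nu)}M$ points.
- Since $\theta_e$ is monotone, it crosses each breakpoint of $w_v$ once.

The collection thus has $2^{O(\nu)}(M+M_w)$ points. All messages under the integrals in (3) share the root and its parameter. By induction, each is a polynomial of degree at most $\delta$ between consecutive points.

This proves the bound on pieces. The number of arithmetic operations is $2^{O(\nu)}\mathrm{poly}(M,M_w,\delta)$.

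*Many blocks.* Treat connected components separately. To compute $\mathsf b_r$, root the block-cut tree at $X_r$ and work upward. In a block $C$, multiply the weight of each variable by the messages from the blocks below it. Then compute the belief of the top variable of $C$, and send it up. Degrees remain at most $\delta$.

For an absolute constant $\kappa$, the number $N_C$ of pieces sent satisfies
$$N_C\le\kappa^{|C|-1}\Big(\mathrm{poly}(L)+\sum_{C'\text{ child of }C}N_{C'}\Big).$$
Unrolling gives $N_C\le\kappa^h\mathrm{poly}(L)$. There are $2^{O(h)}\mathrm{poly}(L)$ operations in all.

*Number sizes.* Call the following numbers *basic*: the input coefficients, all breakpoints above, the slopes and intercepts of the $\theta_e$, and $1,1/2,\dots,1/\delta$. There are $2^{O(h)}\mathrm{poly}(L)$ of them.

Anchors, slopes, intercepts and breakpoints not inherited from a weight solve linear systems of size $O(n)$ with input coefficients. An inherited breakpoint passes through one such affine map per block. So all basic numbers have size $\mathrm{poly}(L)$.

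Expand a computed coefficient by (2), (3) and the products at cut vertices. Along each product, each variable is substituted and integrated at most once. This adds $O(\delta)$ to the degree in the basic numbers, and multiplies the total absolute value of the integer coefficients by at most $2^{\mathrm{poly}(L)}$. Hence (F2) applies, and all numbers have size $2^{O(h)}\mathrm{poly}(L)$. ∎

### A.9 Literals with a zero coefficient

In each bivariate clause, replace zero coefficients in $ay_u+by_v\le c$ by $\varepsilon$. This preserves unateness and the primal graph. Run either algorithm over the field $\mathbb Q(\varepsilon)$, ordered so that $\varepsilon$ is a positive infinitesimal.

Both algorithms use only field operations and comparisons. The size bounds above persist when size includes the degree in $\varepsilon$, and arithmetic remains polynomial in this size. The run makes finitely many comparisons, so it is the correct run for every sufficiently small real $\varepsilon>0$.

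As $\varepsilon\to0$, the beliefs converge almost everywhere to the original ones, by dominated convergence. Their breakpoints in $[-R,R]$ converge to rational limits. Between distinct limits the beliefs are polynomials of degree at most $\delta$, so their coefficients converge too. Taking these limits of rational functions gives the exact answer, within the same bounds on time and pieces. ∎
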